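\documentclass[10pt]{article}
\usepackage[paper=letterpaper,centering,margin=1.0in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{case}{Case}
\newtheorem{problem}{Problem}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wu}{\overline{W}}
\newcommand{\Wl}{\underline{W}}
\newcommand{\bydef}{\stackrel{\rm def}{=}}

\title{Control of heterogeneous non-observable queues: load-independent optimality gaps under non-degenerate service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher assigns jobs to $N$ parallel first-come-first-served queues, observing neither their states nor the arrival epochs, and aims at minimizing the mean waiting time. Anselmi, Gaujal and Nesti proved that certain periodic policies are asymptotically optimal when finitely many queue types are replicated $k\to\infty$ times at a fixed load. We remove the replication, let the load approach one, and quantify the gap. We assume that service times have finite variance, that the arrival rate grows at least linearly in $N$, and that inter-arrival times are i.i.d., infinitely divisible and have a bounded normalized third moment; this covers Poisson and deterministic arrivals. If the service densities are uniformly bounded, a billiard policy with random phases is, in expectation, within $O(1/N)$ of the optimum. Each queue may have its own service law, and the constant does not depend on how close the queues are to saturation. The comparison goes through a convex lower bound, and we give systems in which every policy with the prescribed routing fractions exceeds that bound by order $1/N$. Without densities the gap is $O(N^{-1/2})$, provided that each queue has uniformly non-degenerate service times, or uniform slack and a bounded second moment. In the replicated model with bounded densities, the policies of Anselmi, Gaujal and Nesti are equivalent and optimal up to $O(1/k^2)$, again uniformly in the load.
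\end{abstract}

\section{Introduction}

Large computing platforms are assembled from machines of many kinds, and the dispatcher that feeds them often works without feedback. It then has to choose a routing sequence in advance, with the aim of keeping delays small. We study this choice in the following setting:
\begin{itemize}
\item The dispatcher knows the laws of the inter-arrival and service times and remembers its own decisions, but observes nothing else;
\item There are $N$ queues in parallel, fed by a common stream of rate $\Lambda$;
\item Each queue has its own service law and serves jobs in order of arrival.
\end{itemize}
Two decisions are involved: the fractions $q=(q_1,\dots,q_N)$ of jobs that the queues receive, and the order in which the queues are visited.

For one queue in isolation, the best way to receive a given fraction of the jobs is along a balanced sequence \cite{Hajek,AGH}. This gives a lower bound for the whole system. With three or more queues the individual balanced sequences usually cannot be fitted together, and optimal policies are not known. For Poisson arrivals, Comb\'e and Boxma \cite{CB} approximated the input of each queue by a renewal process with gamma inter-arrival times. Anselmi and Gaujal \cite{AG} obtained lower bounds of this kind by convex programming and found numerically that they are tight.

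Two types of guarantee are available. Hordijk and van der Laan \cite{HL1,HL2,HL3} bound the excess waiting time of a periodic sequence through its \emph{unbalance}. For rational $q$, they construct a billiard sequence that exceeds the balanced lower bound by at most $(N/2-1)/\Lambda$. This allows arbitrary heterogeneity and any stable load, but it does not tend to zero when $\Lambda$ is proportional to $N$.

The second type is asymptotic. Anselmi, Gaujal and Nesti \cite{AGN} take $k$ copies of each of $R$ queue types, with Poisson or deterministic arrivals of rate $\lambda k$. Their policies follow a fixed periodic pattern among types and round-robin within each type. They prove \cite[Theorem~3]{AGN} that the optimality gap of these policies vanishes as $k\to\infty$ and that the mean waiting time converges to that of a mixture of D/GI/1 queues, assuming three moments for the service times. With five moments the variance converges too. The types, the pattern and the loads are fixed, and no rate is given. Anselmi \cite{A17} later proved the optimality of periodic policies in a combined many-server and heavy-traffic limit, against competitors that may also depend on the arrival process.

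\subsection{Contribution}

We prove finite-$N$ bounds that allow arbitrary heterogeneity and loads, and that vanish in large systems. Throughout, inter-arrival times are infinitely divisible with a finite third moment, and service times have finite variance.

Our main result is Theorem~\ref{th:main}. Suppose that $\Lambda\ge\lambda N$ and that the service densities are bounded by $M$. Then, for every stable $q$, the billiard policy with independent uniform phases has expected optimality gap at most $C/N$. The constant depends only on $\lambda$, $M$ and the normalized third moment of the inter-arrival times. When $\Lambda=\lambda N$, this replaces the factor $N/2-1$ of \cite{HL2} by a constant, for these service laws. Since the estimate is uniform in $q$, choosing $q$ by a convex program gives the same gap against all policies, whatever their fractions. Without densities we obtain $C/\sqrt N$, provided that each queue has non-degenerate service times or some slack (Cases~\ref{c:spread} and~\ref{c:slack} below).

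Theorem~\ref{th:rep} returns to the model and policies of \cite{AGN}. It gives their limits under two and three moments, in place of three and five, and shows that the gap is $O(1/k^2)$ for bounded densities. Theorem~\ref{th:sharp} shows that, for heterogeneous queues, the distance $1/N$ from our lower bound cannot be improved in general by any policy.

The idea behind the upper bounds is the following. A waiting time is the maximum of a random walk, and an irregular routing sequence perturbs the points of this walk. The first-order effect of the perturbation averages to zero. The remainder is governed by the number of points that are close to the maximum, and the mean of this number stays bounded as the load tends to one, although the maximum itself diverges.

Section~\ref{sec:model} describes the model and the lower bound. Section~\ref{sec:main} defines the policies and states the results, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} concludes.

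\section{Heterogeneous queueing model}
\label{sec:model}

There are $N\ge2$ single-server queues with infinite buffers, initially empty. The inter-arrival times $T_1,T_2,\dots$ at the dispatcher are i.i.d., non-negative and infinitely divisible, with
\[
\E T_1=1/\Lambda,\qquad \gamma\bydef\E(\Lambda T_1)^3<\infty .
\]
Hence there is a non-decreasing process $(A(t))_{t\in\mathbb R}$ with stationary independent increments and $A(0)=0$ such that job $n$ arrives at time $A(n)$. It satisfies $\E A(t)=t/\Lambda$. For Poisson arrivals $A$ is a gamma process, and for deterministic arrivals $A(t)=t/\Lambda$.

The service times at queue $i$ are i.i.d.\ copies of a positive random variable $S_i$ with mean $1/\mu_i$ and finite variance. The service sequences and $A$ are mutually independent. We write $\Sigma_{i,j}$ for the sum of the first $j$ service times at queue $i$, with $\Sigma_{i,0}=0$.

A \emph{policy} is a map $\pi:\mathbb N\to\{1,\dots,N\}$, where $\pi(n)$ is the destination of job $n$. If $W_n(\pi)$ is the waiting time of that job, we set
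\[
\Wl(\pi)\bydef\liminf_{n\to\infty}\frac1n\sum_{m=1}^n\E W_m(\pi),\qquad
\Wu(\pi)\bydef\limsup_{n\to\infty}\frac1n\sum_{m=1}^n\E W_m(\pi).
\]
A random policy is always drawn independently of the arrival and service times, and $\E\Wu(\pi)$ denotes the average over this draw. For a probability vector $q$, let $\A_q$ be the set of policies whose empirical routing fractions converge to $q$. We call $q$ \emph{stable} if $\Lambda q_i<\mu_i$ for all $i$.

Let $t_{i,1}<t_{i,2}<\cdots$ be the indices of the jobs sent to queue $i$. By Lindley's recursion and reversal of the order of the service times, the $n$-th of these jobs has mean waiting time
\begin{equation}
\label{eq:wait}
\E\max_{0\le j<n}\big(\Sigma_{i,j}+A(t_{i,n-j})\big)-\frac{t_{i,n}}{\Lambda}.
\end{equation}

We will use the following conditions on queue $i$, with constants $M,\delta>0$.

\begin{case}
\label{c:dens}
$S_i$ has a density bounded by $M$.
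\end{case}
\begin{case}
\label{c:spread}
$\Pr(x\le S_i\le x+\delta)\le1-\delta$ for all $x$.
\end{case}
\begin{case}
\label{c:slack}
$1/(\Lambda q_i)-1/\mu_i\ge\delta$ and $\E S_i^2\le1/\delta$.
\end{case}
Only Case~\ref{c:slack} involves the load, and only this case admits constant service times.

Our benchmark is the fictitious system in which queue $i$ receives a job exactly every $1/q_i$ indices, whether or not this is an integer. For $q_i>0$, define
\[
Z_{i,j}\bydef\Sigma_{i,j}+A(-j/q_i),\qquad w_i(q_i)\bydef\E\sup_{j\ge0}Z_{i,j},\qquad
L(q)\bydef\sum_{i:q_i>0}q_i\,w_i(q_i).
\]
The sequence $(Z_{i,j})_{j\ge0}$ is a random walk with i.i.d.\ steps. For stable $q$, the number $w_i(q_i)$ is finite: it is the mean stationary waiting time of a GI/GI/1 queue with inter-arrival times distributed as $A(1/q_i)$. Queues with $q_i=0$ are omitted from the constructions below.

\begin{theorem}
\label{th:lower}
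The function $L$, with values in $[0,\infty]$, is convex and lower semicontinuous on the simplex. Every policy $\pi$ satisfies $\Wl(\pi)\ge L(q)$ for some accumulation point $q$ of its empirical routing fractions. In particular, $\Wl(\pi)\ge L(q)$ for all $\pi\in\A_q$.
\end{theorem}

\subsection{Discussion}

\begin{itemize}
\item Theorem~\ref{th:lower} is a version of known lower bounds \cite{Hajek,AGH,AG}; for Poisson arrivals, $L$ is the gamma approximation mentioned in the introduction. We include a short proof because we need this precise form.
\item For a periodic policy with stable fractions, $\Wl(\pi)=\Wu(\pi)$ is the mean stationary waiting time used in \cite{AGN}. We do not require competitors to be periodic or fractions to be rational.
\item Besides the two arrival laws of \cite[Theorem~3]{AGN}, our assumption admits Erlang, gamma, hyperexponential and lognormal inter-arrival times. It does not admit every renewal process.
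\item Policies that react to the arrival epochs, as in \cite{A17}, are outside our comparison class.
\end{itemize}

\section{Main results}
\label{sec:main}

\begin{problem}
\label{prob}
Approximate $\inf_{\pi\in\A_q}\Wl(\pi)$ for a given stable $q$, and also the unconstrained value $\inf_\pi\Wl(\pi)$, and find policies that nearly attain them.
\end{problem}

\subsection{A class of policies with bounded displacement}
\label{sec:class}

We say that a possibly random policy belongs to $\D_q$ if, for each $i$,
\begin{equation}
\label{eq:disp}
t_{i,n}=c_i+\frac n{q_i}+D_{i,n},\qquad n\ge1,
\end{equation}
where $c_i$ does not depend on $n$, and the \emph{displacement} $(D_{i,n})_{n\in\mathbb Z}$ is bounded, non-negative, and either stationary or deterministic and periodic. Let $D_i$ be independent of $A$ and have the marginal law of this sequence, or its empirical law over a period. The centered displacement, in units of time, is
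\[
\xi_i\bydef A(D_i)-\E D_i/\Lambda .
\]
Two examples matter here.

\emph{Billiard policies.} Draw independent phases $\phi_1,\dots,\phi_N$ uniformly in $(0,1)$, and give queue $i$ the tags $(n-\phi_i)/q_i$, $n\ge1$. Almost surely the tags are distinct. The policy $\beta_q$ sends job $m$ to the owner of the $m$-th smallest tag. Once the phases are drawn it is deterministic, it is periodic if $q$ is rational, and a heap implements it with $O(\log N)$ operations per job. Billiard sequences are classical in routing \cite{HL2}. Arithmetic progressions with independent random offsets have been used for other scheduling problems in \cite{KST,IK}.

\emph{Two-tier policies.} In the \emph{replicated model} of \cite{AGN}, there are $k$ queues of each type $r=1,\dots,R$, and $\Lambda=\lambda k$. Let $p_1,\dots,p_R$ be positive integers with sum $\|p\|$. A policy in $\J_p^{(k)}$ selects types by repeating a word of length $\|p\|$ in which type $r$ occurs $p_r$ times, and visits the queues of each type cyclically. Each queue of type $r$ thus receives the fraction $p_r/(k\|p\|)$. We denote this vector of fractions by $q^{(k)}$.

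We check in Section~\ref{sec:proofs} that both examples satisfy \eqref{eq:disp}.

\subsection{Optimality gaps}

The first result bounds the cost of a displacement. For $h\ge0$, let
\[
\Theta_i(h)\bydef\sum_{j\ge1}\frac1j\Pr(|Z_{i,j}|\le h).
\]

\begin{theorem}
\label{th:pert}
Let $q$ be stable and $\pi\in\D_q$. Then
\begin{equation}
\label{eq:pert}
\E\Wu(\pi)\le L(q)+\sum_iq_i\,\E\int_0^{|\xi_i|}\big(e^{\Theta_i(2h)}-1\big)\,dh .
\end{equation}
If all queues satisfy Case~\ref{c:dens}, then
\begin{equation}
\label{eq:pert2}
\E\Wu(\pi)\le L(q)+\sum_iq_i\big(9M\,\E\xi_i^2+224M^2\,\E|\xi_i|^3\big).
\end{equation}
\end{theorem}

The error in \eqref{eq:pert2} has no linear term and does not involve the loads. Applied to billiard policies, it gives our main result.

\begin{theorem}
\label{th:main}
Let $q$ be stable. Then
\begin{equation}
\label{eq:main}
L(q)\le\inf_{\pi\in\A_q}\Wl(\pi)\le\E\Wu(\beta_q)\le L(q)+\mathcal E,
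\end{equation}
where $\mathcal E$ may be chosen as follows.
\begin{itemize}
\item[i)] If all queues satisfy Case~\ref{c:dens}, then, with an absolute constant $C$,
\[
\mathcal E=C\gamma\,\frac{MN}{\Lambda^2}\Big(1+\frac{M\sqrt N}{\Lambda}\Big).
\]
If $\Lambda\ge\lambda N$, this is at most $C(\gamma,M,\lambda)/N$.
\item[ii)] If $\Lambda\ge\lambda N$ and each queue satisfies Case~\ref{c:spread} or Case~\ref{c:slack}, then $\mathcal E=C(\gamma,\delta,\lambda)/\sqrt N$.
\end{itemize}
Furthermore, suppose that $\Lambda<\sum_i\mu_i$ and that no $S_i$ is constant. Then $L$ has a minimizer $q^*$, this minimizer is stable, and under the hypotheses of i) or ii) for $q^*$,
\begin{equation}
\label{eq:global}
L(q^*)\le\inf_{\pi}\Wl(\pi)\le\E\Wu(\beta_{q^*})\le L(q^*)+\mathcal E,
\end{equation}
where the infimum is over all policies.
\end{theorem}

Every realization of $\beta_q$ satisfies $\Wu(\beta_q)\ge L(q)$. So some deterministic billiard policy has gap at most $\mathcal E$, and by Markov's inequality a single draw of the phases has gap at most $x\mathcal E$ with probability at least $1-1/x$. For exponential servers one takes $M=\max_i\mu_i$.

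In the replicated model, let $W^{(k)}(\pi)$ be the stationary waiting time of a typical job. Let $W(p)$ be the mixture, with weights $p_r/\|p\|$, of the stationary waiting times $W_r(p)$ of D/GI/1 queues with type-$r$ service times and inter-arrival time $\alpha_r\bydef\|p\|/(\lambda p_r)$.

\begin{theorem}
\label{th:rep}
In the replicated model, let $q^{(k)}$ be stable, let $\pi^{(k)}\in\J_p^{(k)}$, and put $\varepsilon\bydef\|p\|/(\lambda k)$.
\begin{itemize}
\item[i)] Every policy $\pi$ that sends a long-run fraction $p_r/\|p\|$ of the jobs to each type $r$ satisfies $\Wl(\pi)\ge L(q^{(k)})$.
\item[ii)] We have $\Wu(\pi^{(k)})\le L(q^{(k)})+\varepsilon$. If all types satisfy Case~\ref{c:dens}, then, with an absolute constant $C$,
\[
\Wu(\pi^{(k)})\le L(q^{(k)})+C\gamma M\varepsilon^2(1+M\varepsilon).
\]
\item[iii)] Let $k\to\infty$ with $p$, $\lambda$, the service laws and the law of $\Lambda T_1$ fixed. Then $\E W^{(k)}(\pi^{(k)})\to\E W(p)$. If the service times have finite third moments, then also $\Var W^{(k)}(\pi^{(k)})\to\Var W(p)$.
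\end{itemize}
\end{theorem}

This contains \cite[Theorem~3]{AGN}. The moment conditions on the service times in iii) are necessary for the limits to be finite. The first inequality in ii) is the unbalance argument of \cite{HL1}; the second improves it from order $1/k$ to order $1/k^2$.

Finally, the order $1/N$ in \eqref{eq:main} is not caused by our choice of policy.

\begin{theorem}
\label{th:sharp}
Let arrivals be deterministic with $\Lambda=N\ge2$, and let service times be exponential, with
\[
q_i=\frac{2N+i}{Q},\qquad Q\bydef\frac{N(5N+1)}2,\qquad \mu_i=(1+N^{-1/2})\Lambda q_i .
\]
Then Case~\ref{c:dens} holds with $M=3$, and there is an absolute constant $c>0$ such that $\Wl(\pi)\ge L(q)+c/N$ for every $\pi\in\A_q$.
\end{theorem}

\section{Proofs}
\label{sec:proofs}

When working with a single queue we drop the index $i$ and write $a\bydef1/q_i$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

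Consider a random walk $(Z_j)_{j\ge0}$ with $Z_0=0$ and i.i.d.\ integrable steps of negative mean. Let
\[
\tau_+\bydef\inf\{j\ge1:Z_j>0\},\qquad \tau_-\bydef\inf\{j\ge1:Z_j\le0\},\qquad \vartheta\bydef\Pr(\tau_+<\infty)<1.
\]
Let $U_+$ and $U_-$ be the renewal measures on $[0,\infty)$, including the zeroth convolution power, of the defective law of $Z_{\tau_+}$ and of the law of $-Z_{\tau_-}$. We use the following classical identities; see \cite[Chapter~VIII]{Asm} and \cite[Sections~XII.2 and~XVIII.3]{Feller}.

\begin{fact}
\label{f:ladder}
We have $\Pr(\sup_jZ_j\le h)=(1-\vartheta)U_+[0,h]$ and $\E\tau_-=1/(1-\vartheta)$. Moreover, the Spitzer--Baxter identities hold: for $\theta>0$,
\[
\int e^{-\theta x}\,U_\pm(dx)=\exp\int e^{-\theta x}\,\kappa_\pm(dx),
\]
where $\kappa_+\bydef\sum_{j\ge1}\frac1j\Pr(Z_j\in\cdot\,,Z_j>0)$ and $\kappa_-\bydef\sum_{j\ge1}\frac1j\Pr(-Z_j\in\cdot\,,Z_j\le0)$.
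\end{fact}

We also use four standard results on sums of i.i.d.\ random variables $X_1,X_2,\dots$.

\begin{fact}
\label{f:sums}
\leavevmode
\begin{itemize}
\item[a)] If $X_1$ has a density bounded by $M$, then $X_1+\dots+X_j$ has a density bounded by $M\sqrt{2/j}$ (Rogozin and Ball; see \cite{BC}).
\item[b)] If no closed interval of length $\delta$ has probability above $1-\delta$ under the law of $X_1$, then $X_1+\dots+X_j$ falls in any given interval of length $\ell\ge\delta$ with probability at most $C\ell\delta^{-3/2}j^{-1/2}$ (Kolmogorov and Rogozin; see \cite[Chapter~2]{Petrov}).
\item[c)] If $\E X_1=0$, then $\E|X_1+\dots+X_j|^3\le Cj^{3/2}\E|X_1|^3$ \cite[Chapter~2]{Petrov}.
\item[d)] If $-\infty<\E X_1<0$ and $s>0$, then $\sup_{j\ge0}(X_1+\dots+X_j)$ has a finite $s$-th moment if and only if $\E(X_1^+)^{s+1}<\infty$ \cite[Theorem~X.2.1]{Asm}.
\end{itemize}
\end{fact}

\subsection{Proof of Theorem~\ref{th:lower}}

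Fix a queue and an integer $K\ge1$. For $u=(u_0,\dots,u_K)\in\mathbb R^{K+1}$, let
\[
F(u)\bydef\E\max_{0\le j\le K}\big(\Sigma_j+A(u_j)\big).
\]
This function is non-decreasing, and $|F(u)-F(u')|\le\sum_j|u_j-u_j'|/\Lambda$. Since $A$ has stationary increments, $F(u+x\mathbf 1)=F(u)+x/\Lambda$ for real $x$. Since $A$ is monotone and the maximum is submodular, $F(u\vee u')+F(u\wedge u')\le F(u)+F(u')$.

The last two properties imply convexity, as in the theory of L-convex functions \cite{Murota}. Indeed, both are preserved by convolution with a smooth, compactly supported probability density. The Hessian of the smoothed function has non-positive off-diagonal entries and zero row sums, so it is positive semidefinite. Thus $F$ is a limit of convex functions.

Put $w^K(x)\bydef F(0,-1/x,\dots,-K/x)$. The function $xw^K(x)$ is the perspective of a convex function, hence convex. Since $0\le w^K\le K/\mu$, it extends continuously to $x=0$ with value $0$. As $w^K\uparrow w$ when $K\to\infty$, the function $L$ is convex and lower semicontinuous.

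Now let $n_i$ of the first $n$ jobs go to queue $i$. Choose a sequence of values of $n$ along which the limit inferior defining $\Wl(\pi)$ is attained and $n_i/n\to q_i$ for all $i$. Suppose that $q_i>0$. By \eqref{eq:wait}, for $m>K$ the $m$-th job of queue $i$ has mean waiting time at least $F(0,t_{m-1}-t_m,\dots,t_{m-K}-t_m)$. For $j\le K$, telescoping gives $\sum_{m=K+1}^{n_i}(t_m-t_{m-j})\le jn$. By Jensen's inequality and monotonicity, the expected total waiting time of the $n_i$ jobs is therefore at least
\[
(n_i-K)\,w_i^K\big((n_i-K)/n\big).
\]
Sum over $i$, divide by $n$, and let first $n$ and then $K$ tend to infinity. \qed

\subsection{Proof of Theorem~\ref{th:pert}}

We first count the points of a random walk that are close to its maximum.

\begin{lemma}
\label{lm:near}
Let $Z$ be as in Fact~\ref{f:ladder}, let $h\ge0$, and let $\Theta(h)=\sum_{j\ge1}\frac1j\Pr(|Z_j|\le h)$. Then
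\begin{equation}
\label{eq:near}
\E\,\#\Big\{j\ge0:Z_j\ge\sup_lZ_l-h\Big\}=U_+[0,h]\,U_-[0,h]\le e^{\Theta(h)}.
\end{equation}
If $\Pr(|Z_j|\le h)\le s/\sqrt j$ for all $j\ge1$, then
\begin{equation}
\label{eq:s}
e^{\Theta(h)}-1\le3s+21s^2 .
\end{equation}
\end{lemma}

\begin{proof}
The index $j$ is counted exactly when $Z_j-Z_l\ge-h$ for all $l\le j$ and $Z_l-Z_j\le h$ for all $l\ge j$. These two events are independent. After reversing the first $j$ steps, the expectation in \eqref{eq:near} becomes
\[
\Pr\Big(\sup_lZ_l\le h\Big)\sum_{j\ge0}\Pr\Big(\min_{l\le j}Z_l\ge-h\Big)=(1-\vartheta)U_+[0,h]\;\E\sigma,
\]
where $\sigma\bydef\inf\{j:Z_j<-h\}$. The time $\sigma$ is a weak descending ladder epoch, and the number of ladder steps needed to reach it has mean $U_-[0,h]$. By Wald's identity, $\E\sigma=U_-[0,h]\,\E\tau_-$. This proves the equality in \eqref{eq:near}.

By Fact~\ref{f:ladder} and uniqueness of Laplace transforms, $U_\pm=\sum_{n\ge0}\kappa_\pm^{*n}/n!$. Since $\kappa_\pm$ are measures on $[0,\infty)$, it follows that $U_\pm[0,h]\le\exp\kappa_\pm[0,h]$. Also $\kappa_+[0,h]+\kappa_-[0,h]=\Theta(h)$, which completes \eqref{eq:near}.

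If $s\le1$, then $\Theta(h)\le3s$, and $e^{3s}-1\le3s+(e^3-4)s^2$. If $s>1$, then
\[
\Theta(h)\le1+\int_1^\infty\min(x^{-1},sx^{-3/2})\,dx=3+2\log s,
\]
so $e^{\Theta(h)}\le e^3s^2$. Both estimates imply \eqref{eq:s}.
\end{proof}

The displacement of an arrival epoch is built from the same increments of $A$ as the walk $Z$. The next lemma removes this dependence.

\begin{lemma}
\label{lm:dec}
Let $d_0,d_1,\dots\ge0$ be deterministic, and let $A'$ be a copy of $A$ independent of everything else. Then
\[
\E\sup_{j\ge0}\big(\Sigma_j+A(-ja+d_j)\big)\le\E\sup_{j\ge0}\big(Z_j+A'(-ja+d_j)-A'(-ja)\big).
\]
\end{lemma}

\begin{proof}
By monotone convergence it suffices to treat maxima over $0\le j\le K$. The points $-ja$ and $-ja+d_j$ delimit finitely many consecutive intervals. Let $\Delta_l$ and $\Delta_l'$ be the increments of $A$ and $A'$ over the $l$-th of them. Then
\[
A(-ja+d_j)=A(-Ka)+\sum_{l\in I_j}\Delta_l+\sum_{l\in I_j'}\Delta_l,
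\]
where $I_j$ lists the intervals in $(-Ka,-ja]$ and $I_j'$ those in $(-ja,-ja+d_j]$. The term $A(-Ka)$ is integrable and common to all $j$, so we take it out of the maximum.

We replace $\Delta_l$ by $\Delta_l'$ in all the sums over the sets $I_j'$, one value of $l$ at a time. Condition on all variables other than $\Delta_l,\Delta_l'$. Since $I_j$ and $I_j'$ are disjoint, the maximum changes from $m(\Delta_l,\Delta_l)$ to $m(\Delta_l,\Delta_l')$, where $m(x,y)=\max(b_1+x,b_2+y,b_3)$ for some $b_1,b_2,b_3\in[-\infty,\infty)$. For $x\le y$, the number $m(y,y)$ is the larger of $m(x,y)$ and $m(y,x)$, while $m(x,x)$ is at most the smaller. Hence
\[
m(x,x)+m(y,y)\le m(x,y)+m(y,x).
\]
As $\Delta_l$ and $\Delta_l'$ are i.i.d., no replacement decreases the expectation. After the last one we have the right-hand side of the lemma, truncated at $K$.
\end{proof}

We now prove the theorem. Fix a queue and condition on its displacement $D$. By \eqref{eq:wait}, \eqref{eq:disp} and the stationarity of the increments of $A$, its $n$-th job has mean waiting time at most
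\begin{equation}
\label{eq:Psi}
\Psi_n\bydef\E\Big[\sup_{j\ge0}\big(\Sigma_j+A(-ja+D_{n-j})\big)\,\Big|\,D\Big]-\frac{D_n}\Lambda\ \ge0 .
\end{equation}
In the periodic case we shift $D$ by a uniform amount within its period. This makes $D$ stationary and does not change the Ces\`aro limit of $\Psi_n$. In both cases, the ergodic theorem gives
\begin{equation}
\label{eq:erg}
\E\Wu(\pi)\le\sum_iq_i\,\E\Psi_{i,0}.
\end{equation}

Put $x_j\bydef A'(-ja+D_{-j})-A'(-ja)-\E D_0/\Lambda$. The sequence $(x_j)$ is independent of $Z$, and each $x_j$ has the law of $\xi$. By Lemma~\ref{lm:dec}, $\E\Psi_0\le\E\sup_j(Z_j+x_j)$.

By stability, $Z$ attains its maximum. Let $\tau$ be the first index at which it does, and let $G_j\bydef Z_\tau-Z_j\ge0$. Then
\begin{align*}
\sup_j(Z_j+x_j)&\le Z_\tau+x_\tau+\sum_{j\ne\tau}(x_j-x_\tau-G_j)^+\\
&\le Z_\tau+x_\tau+\sum_{j\ne\tau}\big[(x_j-G_j/2)^++(-x_\tau-G_j/2)^+\big].
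\end{align*}
Here $\E Z_\tau=w(q_i)$, and $\E x_\tau=0$ by independence. Given $Z$, the bracket has mean $\int_0^\infty\Pr(|\xi|>h)\mathbf 1_{\{G_j\le2h\}}\,dh$. Therefore
\[
\E\Psi_0\le w(q_i)+\int_0^\infty\Pr(|\xi|>h)\;\E\,\#\{j\ne\tau:G_j\le2h\}\,dh .
\]
Together with \eqref{eq:near} and \eqref{eq:erg}, this proves \eqref{eq:pert}.

In Case~\ref{c:dens}, conditioning on $A$ and using Fact~\ref{f:sums}a gives $\Pr(|Z_j|\le2h)\le4\sqrt2Mh/\sqrt j$. By \eqref{eq:s}, the integrand in \eqref{eq:pert} is at most $12\sqrt2Mh+672M^2h^2$. Integration yields \eqref{eq:pert2}. \qed

\subsection{Proof of Theorem~\ref{th:main}}

For $v>0$, queue $l$ owns $\lfloor q_lv+\phi_l\rfloor$ tags in $(0,v]$. Write $v_{i,n}\bydef(n-\phi_i)/q_i$ and let $\{\cdot\}$ denote the fractional part. Then
\[
t_{i,n}=\sum_l\lfloor q_lv_{i,n}+\phi_l\rfloor=v_{i,n}+\sum_l\phi_l-\sum_{l\ne i}\{q_lv_{i,n}+\phi_l\}.
\]
So \eqref{eq:disp} holds with
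\[
D_{i,n}=\sum_{l\ne i}\big(1-\{q_lv_{i,n}+\phi_l\}\big)\in[0,N].
\]
Given $\phi_i$, the vector $(\{q_lv_{i,n}+\phi_l\})_{l\ne i}$, $n\in\mathbb Z$, is the orbit of a uniform point under a rotation of the torus. Hence $(D_{i,n})_n$ is stationary, and $D_i$ is a sum of at most $N-1$ independent uniform variables on $(0,1)$. Thus $\beta_q\in\D_q$, and almost surely $\beta_q\in\A_q$. The first two inequalities in \eqref{eq:main} now follow from Theorem~\ref{th:lower}.

We have $\Lambda\xi_i=(\Lambda A(D_i)-D_i)+(D_i-\E D_i)$. Since $\Lambda A(t)-t$ is a martingale for $t\ge0$, the third absolute moment of the first term is at most $\E|\Lambda A(N)-N|^3$. Applying Fact~\ref{f:sums}c to both terms, and using $\gamma\ge1$, we obtain
\begin{equation}
\label{eq:xi}
\E|\xi_i|^3\le C\gamma\,(\sqrt N/\Lambda)^3 .
\end{equation}
Part i) follows from \eqref{eq:pert2}, \eqref{eq:xi} and $\E\xi_i^2\le(\E|\xi_i|^3)^{2/3}$.

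For part ii), let $C'$ denote constants depending only on $\gamma,\delta,\lambda$. We claim that
\begin{equation}
\label{eq:conc}
\Pr(|Z_j|\le h)\le C'(1+h)/\sqrt j,\qquad j\ge1,\ h\ge0 .
\end{equation}
In Case~\ref{c:spread} this is Fact~\ref{f:sums}b, after conditioning on $A$. In Case~\ref{c:slack}, let $d\bydef-\E Z_1\ge\delta$. Then
\[
\Var Z_1=\Var S+a\Var T_1\le\delta^{-1}+\gamma(d+\delta^{-1/2})/\Lambda\le C'd^2 .
\]
For $j\ge2h/d$, Chebyshev's inequality gives $\Pr(|Z_j|\le h)\le4\Var Z_1/(jd^2)$. For all $j$, the probability is therefore at most $\min(1,r/j)\le\sqrt{r/j}$, where $r=2h/\delta+4\Var Z_1/d^2$. This proves \eqref{eq:conc}.

By \eqref{eq:s} and \eqref{eq:conc}, the integrand in \eqref{eq:pert} is at most $C'(1+h^2)$. The error is then at most $C'\max_i(\E|\xi_i|+\E|\xi_i|^3)$, which is at most $C'/\sqrt N$ by \eqref{eq:xi}.

It remains to prove \eqref{eq:global}. Being lower semicontinuous, $L$ has a minimizer $q^*$. The vector proportional to $(\mu_i)_i$ is stable, so $L(q^*)<\infty$ by Fact~\ref{f:sums}d. A random walk with non-constant steps of non-negative mean has infinite supremum, so $q^*$ is stable. Theorem~\ref{th:lower} gives $\Wl(\pi)\ge L(q^*)$ for every policy, and \eqref{eq:main} at $q^*$ gives the rest. \qed

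\subsection{Proof of Theorem~\ref{th:rep}}

\emph{Proof of i).} The function $L$ is convex and invariant under permutations of the queues of one type. Among vectors with the prescribed totals per type, it is therefore smallest at $q^{(k)}$. Apply Theorem~\ref{th:lower}.

\medskip\noindent
\emph{Proof of ii).} Consider two jobs that are $m$ places apart in the sequence of type-$r$ jobs. Both the difference of their indices and the number $m\|p\|/p_r$ lie between $\lfloor m/p_r\rfloor\|p\|$ and $(\lfloor m/p_r\rfloor+1)\|p\|$. Taking $m=jk$, we find for every queue that
\begin{equation}
\label{eq:osc}
|t_{n+j}-t_n-ja|\le\|p\| .
\end{equation}
So \eqref{eq:disp} holds with a periodic displacement taking values in $[0,\|p\|]$. Since $A$ is monotone, \eqref{eq:Psi} gives
\[
\Psi_n\le\E\sup_j\big(\Sigma_j+A(-ja+\|p\|)\big)=w(q_i)+\varepsilon,
\]
which proves the first inequality. Minkowski's inequality gives $\E|\xi_i|^3\le8\,\E A(\|p\|)^3\le8\gamma\varepsilon^3$, and the second inequality follows from \eqref{eq:pert2}.

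\medskip\noindent
\emph{Proof of iii).} By \eqref{eq:osc}, the stationary waiting time at a queue of type $r$ is a finite mixture of variables $W=\sup_{j\ge0}(\Sigma_j-A(u_j))$, where the integers $u_j\ge0$ satisfy $|u_j/\Lambda-j\alpha_r|\le\varepsilon$. Take $\eta>0$ so small that $(1-\eta)\alpha_r$ exceeds the mean service time, and put
\[
W^\eta\bydef\sup_{j\ge0}\big(\Sigma_j-(1-\eta)j\alpha_r\big),\qquad
Y\bydef\sup_{n\in\{0,1,\dots\}}\big((1-\eta)n-\Lambda A(n)\big).
\]
The law of $Y$ does not depend on $k$, and all its moments are finite by Fact~\ref{f:sums}d. With $W_r(p)=\sup_j(\Sigma_j-j\alpha_r)$, we have
\[
W\le W^\eta+\varepsilon+Y/\Lambda,\qquad \E[W\mid(\Sigma_j)_j]\ge W_r(p)-\varepsilon,
\]
the latter by Jensen's inequality. Let $s\in\{1,2\}$ be such that the service times have a finite moment of order $s+1$. By Fact~\ref{f:sums}d and dominated convergence, $W^\eta\to W_r(p)$ in $L^s$ as $\eta\downarrow0$. Taking $L^s$ norms above, and letting $k\to\infty$ and then $\eta\downarrow0$, we get $\E W^s\to\E W_r(p)^s$, uniformly over the components of the mixture. Averaging over types completes the proof. \qed

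\subsection{Proof of Theorem~\ref{th:sharp}}

Case~\ref{c:dens} holds because $\mu_i\le12/5$. From now on we take the inter-arrival time as the unit of time, so that we have to prove $\Wl(\pi)\ge L(q)+c$. In these units
\[
\tfrac56N\le a_i\le\tfrac54N,\qquad \mu_ia_i=1+N^{-1/2}.
\]
Put $y_{i,n,j}\bydef t_{i,n+j}-t_{i,n}-ja_i$, and let $\bar y_{i,n,j}$ be its truncation to $[-a_i,a_i]$. Choose a sequence of horizons along which $\Wl(\pi)$ is attained and along which, for all $i$ and all $j\le3N$, the empirical law of $(\bar y_{i,n,j})_n$ converges to the law of some $Y_{i,j}$. Define
\[
v_{i,j}\bydef\E Y_{i,j}^2/a_i^2,\qquad V_i\bydef\sum_{j=1}^{3N}j^{-3/2}v_{i,j},\qquad V\bydef\sum_iV_i .
\]
The theorem follows from the next two lemmas.

\begin{lemma}
$\Wl(\pi)\ge L(q)+cV$.
\end{lemma}

\begin{proof}
Fix a queue. Here $Z_j=\Sigma_j-ja$, and the $n$-th job has mean waiting time $\E\max_{0\le j<n}(Z_j-y_{n-j,j})$. Let $\tau$ maximize $Z_j$ over $j\ge0$, let $\tau'$ maximize it over $j>\tau$, and, if $\tau>0$, let $\tau''$ maximize it over $j<\tau$. These indices are almost surely unique. Put
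\[
(J',G')\bydef(\tau'-\tau,\,Z_\tau-Z_{\tau'}),\qquad (J'',G'')\bydef(\tau-\tau'',\,Z_\tau-Z_{\tau''}).
\]
The maximum over $j$ is always non-negative. For $n>K$ and on the event $\{\tau'\le K\}$, it is at least
\[
Z_\tau-y_{n-\tau,\tau}+\tfrac12(-y_{n-\tau',J'}-G')^++\tfrac12(y_{n-\tau,J''}-G'')^+\mathbf 1_{\{\tau>0\}}.
\]
In the last two terms we replace $y$ by $\bar y$ and discard lags above $3N$, which can only decrease them. For fixed $j$, the average of $y_{n,j}$ over $n$ tends to zero, because $t_n/n\to a$. We average over $n$ along the chosen horizons and then let $K\to\infty$. The limiting average waiting time at this queue is thus at least
\begin{equation}
\label{eq:breg}
w(q_i)+\tfrac12\E\big[(-Y_{J'}-G')^+;\,J'\le3N\big]+\tfrac12\E\big[(Y_{J''}-G'')^+;\,\tau>0,\,J''\le3N\big],
\end{equation}
where the $Y_j$ are independent of $Z$.

The pair $(J'',G'')$ is the last ascending ladder step. Summing over the geometric number of earlier steps shows that its law on $\{\tau>0\}$ is the law of $(\tau_+,Z_{\tau_+})$ on $\{\tau_+<\infty\}$. After time $\tau$, the walk $Z_{\tau+j}-Z_\tau$ is distributed as $Z$ conditioned to stay negative, an event of probability $1-\vartheta$. Splitting this walk at its highest point produces another factor $1-\vartheta$, and the two cancel. So, for $h>0$,
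\[
\Pr(J'=j,\,G'\in dh)=\Pr(Z_l<Z_j\text{ for }1\le l<j,\ -Z_j\in dh)=\Pr(\tau_-=j,\,-Z_j\in dh),
\]
the last step by reversal.

Let $f_j$ be the Erlang density of $\Sigma_j$. The ballot theorems \cite{Takacs} give
\begin{align*}
\Pr(\tau_+=j,\,Z_j\in dh)&=\frac{f_j(ja)}j\,e^{-\mu h}\,dh, && h>0,\\
\Pr(\tau_-=j,\,-Z_j\in dh)&=\frac{a-h}{ja-h}\,f_j(ja-h)\,dh, && 0<h<a .
\end{align*}
For the first formula, let $\Pi$ be the Poisson process with points $\Sigma_1,\Sigma_2,\dots$. Then $\tau_+$ is the hitting time of $-1$ by the skip-free walk $\Pi(ja)-j$, so $\Pr(\tau_+=j)=\frac1j\Pr(\Pi(ja)=j-1)$, and the overshoot is exponential. For the second, given $\Sigma_j=ja-h$, the earlier points are $j-1$ uniform order statistics on $[0,ja-h]$. The $l$-th of them exceeds $la$ for every $l$ with probability $1-(j-1)a/(ja-h)$.

If $j\le3N$ and $0\le h\le a/2$, then $j-\frac12\le\mu(ja-h)\le j+\sqrt{3j}$, so $f_j(ja-h)\ge c/(a\sqrt j)$ by Stirling's formula. Both densities are therefore at least $cj^{-3/2}/a$ in this range. For $|y|\le a$ we have $\int_0^{a/2}(|y|-h)^+dh\ge y^2/8$. Hence \eqref{eq:breg} is at least $w_i(q_i)+ca_iV_i$. Multiply by $q_i$ and sum over $i$.
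\end{proof}

\begin{lemma}
$V\ge c$.
\end{lemma}

\begin{proof}
The first $n$ symbols of $\pi$ can be completed by $o(n)$ symbols to a word with fractions exactly $q$. Repeating this word gives a periodic sequence, whose numbers $v_{i,j}$ converge to those of $\pi$ along the chosen horizons. We may therefore assume that $\pi$ is defined on $\mathbb Z$ and has some period $P$. For a $P$-periodic function $g$ on $\mathbb R$, we write $\langle g\rangle$ for its mean and $\hat g(\nu)\bydef\langle g(t)e^{-2\pi\mathrm i\nu t}\rangle$ for $\nu\in P^{-1}\mathbb Z$.

Call the point $t_{i,n}$ \emph{good} if $t_{i,n+1}-t_{i,n}\ge a_i/2$, and \emph{bad} otherwise. At most a proportion $4v_{i,1}$ of the points of queue $i$ are bad. Let $\chi(t)\bydef(1-5|t|/N)^+$. Let $g_i$ be the sum of the translates of $\chi$ centered at the good points of queue $i$; these translates have disjoint supports. Let $g_0$ be the corresponding sum over the bad points of all queues. These are distinct integers, so $0\le g_0\le CN$. Also $\langle g_0\rangle\le CV$, and thus
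\begin{equation}
\label{eq:bad}
\langle g_0^2\rangle\le CNV .
\end{equation}

\emph{Step 1: the spectrum of $g_i$ is concentrated near multiples of $q_i$.}
In $g_i(t)-g_i(t-ja_i)$, pair the term centered at $t_{i,n+j}$ with the term centered at $t_{i,n}+ja_i$. The square of such a pair has integral at most $CN\bar y_{i,n,j}^2/a_i^2$ if both points are good, and at most $CN$ otherwise. At most two pairs are non-zero at any $t$. So the mean square of the difference is at most $C(v_{i,j}+v_{i,1})$. Define the $1$-periodic function $\omega(\theta)\bydef\sum_{j=1}^{3N}j^{-3/2}\sin^2(\pi j\theta)$. Parseval's identity gives
\begin{equation}
\label{eq:leak}
\sum_\nu\omega(\nu a_i)\,|\hat g_i(\nu)|^2\le CV_i .
\end{equation}
Keeping only the terms $j\le1/(2|\theta|)$, for which $\sin^2(\pi j\theta)\ge4j^2\theta^2$, we also see that
\begin{equation}
\label{eq:omega}
\omega(\theta)\ge c|\theta|^{1/2}\qquad\text{for }\ \tfrac1{6N}\le|\theta|\le\tfrac12 .
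\end{equation}

\emph{Step 2: $g_i$ has a spectral peak at $q_i$.}
The sets $B_i\bydef\{\nu:-\frac12\le Q(\nu-q_i)<\frac12\}$ are disjoint subsets of $(0,1)$. Let
\[
H(t)\bydef\frac1{a_i}\int_{t-a_i/2}^{t+a_i/2}g_i(x)\,e^{-2\pi\mathrm ix/a_i}\,dx .
\]
For a proportion at least $1-200v_{i,1}$ of the points $t_{i,n}$, both adjacent gaps are at least $0.9a_i$. If $t$ is within $0.1a_i$ of such a point, the window of integration contains the whole translate of $\chi$ centered there and meets no other one. Since $N/5\in[0.16a_i,0.24a_i]$, this gives $|H(t)|\ge c$. By Parseval's identity,
\[
c-Cv_{i,1}\le\langle|H|^2\rangle=\sum_\nu|\hat g_i(\nu)|^2\,\frac{\sin^2\pi(\nu a_i-1)}{\pi^2(\nu a_i-1)^2}.
\]
The last fraction is at most $1$. For $\nu\notin B_i$ we have $|\nu a_i-1|\ge1/(6N)$, and the fraction is at most $C\sqrt N\,\omega(\nu a_i)$. This follows from \eqref{eq:omega} if $|\nu a_i-1|\le1/2$, and from the first term of $\omega$ otherwise. With \eqref{eq:leak}, we obtain
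\begin{equation}
\label{eq:peak}
\sum_{\nu\in B_i}|\hat g_i(\nu)|^2\ge c-C\sqrt N\,V_i .
\end{equation}

\emph{Step 3: the peaks must be cancelled.}
Every integer belongs to exactly one queue, so $g_0+g_1+\dots+g_N$ has period $1$. Its Fourier coefficients therefore vanish on $(0,1)$. For $\nu\in B_l$ and $i\notin\{0,l\}$, we have $|i-l|/(6N)\le|\nu a_i-1|\le1/2$. Hence $\sum_{i\ne0,l}1/\omega(\nu a_i)\le CN$ by \eqref{eq:omega}, and the Cauchy--Schwarz inequality yields
\[
|\hat g_l(\nu)|^2\le2|\hat g_0(\nu)|^2+CN\sum_{i=1}^N\omega(\nu a_i)\,|\hat g_i(\nu)|^2 .
\]
Sum over $\nu\in B_l$ and over $l$. By \eqref{eq:peak}, \eqref{eq:bad} and \eqref{eq:leak}, we get $cN-C\sqrt N\,V\le CNV$, and so $V\ge c$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For the arrival processes considered here, with $\Lambda\ge\lambda N$ and uniformly bounded service densities, both parts of Problem~\ref{prob} are solved up to $O(1/N)$ by a billiard policy with random phases. In the unconstrained problem, its fractions are found by minimizing the separable convex function $L$. The queues need not be replicated, and they may be arbitrarily close to saturation.

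Several questions remain open. Theorem~\ref{th:sharp} shows that $L$ cannot describe the constrained optimum more accurately than $1/N$ in general, but a finer lower bound might certify a smaller gap for some policy. For constant service times at loads tending to one, our estimates do not improve on \cite{HL2,HL3}. Finally, infinite divisibility is what makes the benchmark a random walk with i.i.d.\ steps. Extending our argument to all renewal arrivals would require a version of Lemma~\ref{lm:near} for walks whose step laws vary along a balanced sequence.

\end{document}
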